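\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\def\de{{\rm d}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\bb{{\boldsymbol b}}
\def\bg{{\boldsymbol g}}
\def\bw{{\boldsymbol w}}
\def\bx{{\boldsymbol x}}
\def\by{{\boldsymbol y}}
\def\bK{{\boldsymbol K}}
\def\bzero{{\boldsymbol 0}}
\def\bphi{{\boldsymbol \phi}}
\def\bpsi{{\boldsymbol \psi}}
\def\btheta{{\boldsymbol \theta}}
\def\bDelta{{\boldsymbol \Delta}}
\def\blambda{{\boldsymbol \lambda}}
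\def\hblambda{\hat{\boldsymbol \lambda}}
\def\hf{\hat f}
\def\ophi{\overline{\phi}}

\begin{document}

\title{A short proof of the infinite width limit\\ for minimum complexity interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel interpolation fits the data using coefficients of least $L^2$ norm. Other convex penalties, such as the $L^p$ norms with $1<p<2$, give richer function classes but no kernel formula. Celentano, Misiakiewicz and Montanari proved that the resulting interpolators can still be approximated with polynomially many random features. Their argument controls the predictor, and the Hessian of the dual objective, uniformly over a region of dual parameters.

We give a short and elementary proof of their theorem. Since the coefficients are monotone functions of the dual scores, the finite width predictor lies between two averages of independent random variables, up to an error governed by the optimality equations. One scalar moment inequality, which we prove, supplies all the concentration. We obtain the original rate and failure probability for the full class of penalties. The prefactor improves, and neither the Lipschitz condition on the features nor the restriction on the dimension is needed.
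\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background: Interpolation beyond kernel methods}

Many learning methods represent a function as a mixture of simple features,
\[
\hf(\bx;a)=\int_{\cV}\phi(\bx;\bw)\,a(\bw)\,\mu(\de\bw),
\]
where $(\cV,\mu)$ is a probability space of weights. Given data $(\bx_i,y_i)_{i\le n}$ in $\R^d\times\R$ and a convex penalty $\rho$, the \emph{minimum complexity interpolator} solves
\begin{equation}\label{eq:primal}
\text{minimize}\quad\int_{\cV}\rho(a(\bw))\,\mu(\de\bw)
\qquad\text{subject to}\quad \hf(\bx_i;a)=y_i\quad(i\le n).
\end{equation}
For $\rho(a)=a^2$ this is kernel interpolation. The penalties $|a|^p$ with $p<2$ define larger spaces $\cF_p$, ending at $p=1$ with the convex neural networks studied in \cite{Bac17}. For these penalties, problem \eqref{eq:primal} no longer reduces to a linear system.

\subsection{Approximation by finitely many features}

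A finite-dimensional program results if $\mu$ is replaced by the empirical measure of $N$ independent samples $\bw_1,\dots,\bw_N$. Call its solution $\hf_N$, and call the solution of \eqref{eq:primal} $\hf$. The main theorem of Celentano, Misiakiewicz and Montanari \cite[Theorem 1]{CMM21} states that, for sub-Gaussian features with a small ball property and $N$ polynomially large,
\[
\|\hf_N-\hf\|_{L^2}\le M\,\Big(\sqrt{\frac{n\log N}{N}}\vee\frac{(n\log N)^{Q/2}}{N}\Big)\,\|\bK_n^{-1/2}\by\|_2
\]
outside an event of probability $CN^{-cn}$. Here $\bK_n$ is the kernel matrix, $M$ is explicit in the parameters of the features, and $Q=p/(p-1)$ for the penalty $|a|^p/p$. Our purpose is to give a simpler proof of this theorem in its full generality. The separate hardness result of \cite{CMM21} for $p=1$ is not considered here.

\subsection{Dual problem and a monotonicity argument}

Let $s$ be the derivative of the convex conjugate of $\rho$. By duality, the coefficient of the $j$-th feature in $\hf_N$ has the form $s(u_j+v_j)$. The scores $u_j$ come from the infinite width dual solution and are independent. The corrections $v_j$ come from the difference between the two dual solutions, so each of them depends on the whole sample.

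In \cite{CMM21} this dependence is handled by uniform convergence. The predictor is shown to concentrate simultaneously for all test points and all dual parameters in a ball. That step uses symmetrization, truncation, and a covering argument adapted to a possibly non-Lipschitz $s$. A further covering, combined with matrix concentration, bounds the dual Hessian uniformly on a shell.

We separate $v_j$ from the test feature by an inequality between real numbers. If $s$ is nondecreasing, then
\begin{equation}\label{eq:young}
z\,s(u+v)\;\le\; z\,s(u+z)+v\,\big[s(u+v)-s(u)\big]\qquad\text{for all }u,v,z\in\R .
\end{equation}
Take $z=\pm t\,\phi(\bx;\bw_j)$ for a small deterministic $t>0$, and average over $j$. The left side becomes $\pm t\hf_N(\bx)$. The first term on the right becomes an average of independent variables. The second becomes a number $D$ that does not depend on $\bx$, and the optimality equations show that $D$ is quadratically small. Thus neither the predictor nor the Hessian has to be studied as a random function of the dual parameter.

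Section \ref{sec:related} reviews earlier work. Section \ref{sec:results} states the theorem of \cite{CMM21} together with the slightly stronger form that we prove, and Section \ref{sec:proof} gives the argument. Three short computations are carried out in the appendices.

\section{Related work}\label{sec:related}

Random features were proposed in \cite{RR07} as a way to approximate kernels. For the quadratic penalty, the number of features needed to match the kernel method is studied in \cite{RR17,MMM22}. Chen, Long and Wu \cite{CLW23} bound the approximation and estimation errors for learning $\cF_p$ with random features, without requiring overparametrization. The risk of minimum $\ell_p$ norm interpolation in linear regression is analyzed through duality in \cite{BS26,ALSS26}. These last three papers measure the error relative to a target function, which is a different question from the distance between the two interpolators. For Theorem \ref{thm:cmm} below, the only earlier proof we know is the original one.

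From that proof \cite{CMM21} we keep the dual formulation, the whitening of the features, and the plan of comparing a gradient with a curvature bound derived from the small ball condition. We also keep its way of fixing the scale of the dual solution, by pairing the optimality equation with that solution. None of its lemmas is assumed.

Our other ingredients have precedents as well. Convexity is a classical substitute for uniform convergence in the theory of $M$-estimators; see Hjort and Pollard \cite{HP11}. Bounding a convex loss from below by counting the samples on which it is curved is Mendelson's small ball method \cite{Men14a,Men14b}, and Step 1 in the proof of Lemma \ref{lem:det} is an instance of it. Inequality \eqref{eq:young} is a crude form of Young's inequality for the shifted function $s(u+\cdot)-s(u)$. Shifted Young inequalities are a standard tool for equations of $p$-Laplace type \cite{DE08}. The moment bound in Lemma \ref{lem:moment} is known \cite{HMO97,Lat97,KC18}; we prove it by cutting off the exponential series in Bernstein's argument. What we contribute is the use of \eqref{eq:young} to bracket the predictor, and the resulting short proof.

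\section{Convergence to the infinite width limit}\label{sec:results}

\subsection{Setting and dual problem}

We work in the setting of \cite[Section 3]{CMM21}. The data are fixed, $\by=(y_i)_{i\le n}$, and $\bphi_n=(\phi(\bx_i;\bw))_{i\le n}$ with $\bw\sim\mu$. The features may be random even when $\bw$ is given. Predictions use their conditional mean $\ophi(\bx;\bw)$, a jointly measurable function. The sample consists of $N$ independent copies $(\bw_j,\bphi_{n,j})$ of the pair $(\bw,\bphi_n)$. For a function $X$ of this pair, $X_j$ is its value on the $j$-th copy, and
\[
\E_N[X]:=\frac1N\sum_{j=1}^N X_j .
\]
The matrix $\bK_n:=\E[\bphi_n\bphi_n^\top]$ is invertible, and the whitened vector $\bpsi:=\bK_n^{-1/2}\bphi_n$ satisfies $\E[\bpsi\bpsi^\top]=\mathbf I_n$.

Let $\rho^*$ be the convex conjugate of $\rho:\R\to\R$, and put $s=(\rho^*)'$. The two dual objectives are
\[
F(\blambda)=\<\blambda,\by\>-\E[\rho^*(\<\bphi_n,\blambda\>)],\qquad
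F_N(\blambda)=\<\blambda,\by\>-\E_N[\rho^*(\<\bphi_n,\blambda\>)] .
\]
Their maximizers $\hblambda$ and $\hblambda_N$ define the predictors
\[
\hf(\bx)=\E\big[\ophi(\bx;\bw)\,s(\<\bphi_n,\hblambda\>)\big],\qquad
\hf_N(\bx)=\E_N\big[\ophi(\bx;\bw)\,s(\<\bphi_n,\hblambda_N\>)\big].
\]
Errors are measured in $L^2(\pi)$, where $\pi$ is any probability measure on the ball $\{\|\bx\|_2\le r_0\sqrt d\}$.

\subsection{General theorem}

The assumptions and their names are those of \cite{CMM21}. Below, $C_0$ and $c_0$ are positive constants, and $\bb,\bb'$ range over the unit vectors of $\R^n$.

\begin{description}
\item[FEAT1] \emph{(Sub-Gaussianity)} For some $1\le\tau\le n^{C_0}$, all the variables $\<\bpsi,\bb\>$, and all the variables $\ophi(\bx;\bw)$ with $\|\bx\|_2\le r_0\sqrt d$, are $\tau^2$-sub-Gaussian.

\item[FEAT2] \emph{(Lipschitz continuity)} The map $\ophi(\,\cdot\,;\bw)$ is $L(\bw)$-Lipschitz, $\ophi(\bzero;\bw)\le L(\bw)$, and $\P(L(\bw)\ge t)\le C_0e^{-t^2/(2\tau^2)}$ for $t\ge0$.

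\item[FEAT3] \emph{(Small ball)} For some $n^{-C_0}\le\eta\le1$ and all $\bb,\bb'$,
\[
\P\big(|\<\bpsi,\bb\>|\ge\eta,\ |\<\bpsi,\bb'\>|\ge\eta\big)\ge c_0 .
\]

\item[FEAT3'] \emph{(Negative moments)} $\E|\<\bpsi,\bb\>|^r\le C_r\eta^r$ for all $r\in(-1,0)$ and all $\bb$.

\item[PEN] \emph{(Polynomial growth)} The penalty is strictly convex with its minimum at $0$, and $s$ is continuous with $s(0)=0$. There are $q_1,q_2,Q_1,Q_2>1$ such that, for $x_1,x_2\ne0$ and $\xi=|x_1/x_2|$,
\begin{gather*}
c_0\,|s(x_2)/x_2|\,(\xi^{q_1-2}\wedge\xi^{q_2-2})\le s'(x_1)\le C_0\,|s(x_2)/x_2|\,(\xi^{Q_1-2}\vee\xi^{Q_2-2}),\\
c_0\,|s(x_2)|\,(\xi^{q_1-1}\wedge\xi^{q_2-1})\le |s(x_1)|\le C_0\,|s(x_2)|\,(\xi^{Q_1-1}\vee\xi^{Q_2-1}).
\end{gather*}
\end{description}

As in \cite[Remark 1]{CMM21}, $s$ is locally Lipschitz away from $0$ under PEN, so it is the integral of $s'$. We use sub-Gaussianity only through the moment bound $\|X\|_{L^m}\le C\tau\sqrt m$ for $m\ge1$, so the features need not be centered.

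Set $Q=Q_1\vee Q_2$, $Q'=Q_1\wedge Q_2$, $q=q_1\vee q_2$, $q'=q_1\wedge q_2$, and
\[
\eps_N:=\sqrt{\frac{n\log N}{N}}\vee\frac{(n\log N)^{Q/2}}{N},\qquad
\kappa:=\tau^2\big(\tau^{Q-2}\vee\eta^{Q'-2}\big),\qquad
\beta:=\eta^{q\vee2}.
\]
Since either $Q\ge2$ or $Q'<2$, we have $\beta\le1\le\tau^2\le\kappa$. Constants denoted by $C,c$ and their variants depend only on $C_0,c_0,(C_r)$ and the four exponents in PEN. In particular, they do not depend on $n,d,N,\tau,\eta$.

\begin{theorem}[{\cite[Theorem 1]{CMM21}}]\label{thm:cmm}
Suppose that $\|\bx_i\|_2\le r_0\sqrt d$ for $i\le n$, that FEAT1, FEAT2, FEAT3 and PEN hold, and that FEAT3' holds if $Q'<2$. Put $A=\tau^{Q\vee2}/\eta^{q\vee3}$. There are constants $C',c'$, and $C''(\delta)$ for each $\delta>0$, with the following property. If $n\ge c'd$ and
\begin{equation}\label{eq:width}
N\ge C'N_0,\qquad N_0:=\big(A^2\,n\log n\big)\vee\big(A\,(n\log n)^{(Q/2)\vee1}\big),
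\end{equation}
then, with probability at least $1-C'N^{-c'n}$,
\begin{equation}\label{eq:cmm}
\|\hf_N-\hf\|_{L^2(\pi)}\le C''(\delta)\,\tau^{Q+(2-q'+\delta)_+}\,\frac{\kappa}{\eta^{q\vee3}}\;\eps_N\,\|\bK_n^{-1/2}\by\|_2 .
\end{equation}
When $q_1=q_2\ge2$, one may take $\delta=0$.
\end{theorem}

Our argument gives the following statement.

\begin{theorem}\label{thm:main}
Suppose that FEAT1, FEAT3 and PEN hold, and that FEAT3' holds if $Q'<2$. There are constants $c_*\in(0,1]$ and $C$ with the following property. If $N\ge2$ and
\begin{equation}\label{eq:small}
\tau^Q\eps_N\le c_*\beta,
\end{equation}
then, with probability at least $1-3N^{-n}$, the objective $F_N$ attains its maximum and every maximizer satisfies
\begin{equation}\label{eq:main}
\|\hf_N-\hf\|_{L^2(\pi)}\le C\,\tau^{Q+2(2-q')_+}\sqrt{\frac{\kappa}{\beta}}\;\eps_N\,\|\bK_n^{-1/2}\by\|_2 .
\end{equation}
\end{theorem}

We check at the end of Section \ref{sec:proof} that this implies Theorem \ref{thm:cmm}, with $\delta=0$ in every case and without FEAT2 or the condition $n\ge c'd$. For the $p$-norm penalties, all four exponents equal $p/(p-1)$ and the statement simplifies.

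\begin{corollary}
Let $\rho(a)=|a|^p/p$ with $1<p\le2$, let $Q=p/(p-1)$, and suppose that FEAT1 and FEAT3 hold. If $N\ge2$ and $\eps_N\le c_*(\eta/\tau)^Q$, then with probability at least $1-3N^{-n}$,
\[
\|\hf_N-\hf\|_{L^2(\pi)}\le C\,\tau^{3Q/2}\eta^{-Q/2}\,\eps_N\,\|\bK_n^{-1/2}\by\|_2 .
\]
\end{corollary}

The corresponding prefactor in \cite[Corollary 1]{CMM21} is $\tau^{2Q}\eta^{-(Q\vee3)}$.

\begin{remark}
In \cite{CMM21}, FEAT2 and the condition $n\ge c'd$ serve to cover the ball of test points. That covering also controls the supremum of the error over the ball, which is more than Theorem \ref{thm:cmm} asserts. We make no claim about this supremum.
\end{remark}

\section{Proof of Theorems \ref{thm:cmm} and \ref{thm:main}: Bracketing the predictor}\label{sec:proof}

Assume the hypotheses of Theorem \ref{thm:main}. The constant $c_*$ will be taken small enough at a few points, and no other constant in the proof of that theorem depends on it.

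\paragraph{Optimality equations.}
For every $a>0$ we have $\rho^*(x)\ge a|x|-(\rho(a)\vee\rho(-a))$. Since $\blambda\mapsto\E|\<\bphi_n,\blambda\>|$ is a norm, $F$ tends to $-\infty$ at infinity and attains its maximum. The same holds for $F_N$ whenever $\bpsi_1,\dots,\bpsi_N$ span $\R^n$. By FEAT1 and the polynomial growth of $s$, we may differentiate $F$ under the expectation. Hence the maximizers satisfy
\begin{equation}\label{eq:opt}
\E\big[\bpsi\,s(\<\bphi_n,\hblambda\>)\big]=\bK_n^{-1/2}\by=\E_N\big[\bpsi\,s(\<\bphi_n,\hblambda_N\>)\big].
\end{equation}
If $\by=\bzero$, pair these equations with $\bK_n^{1/2}\hblambda$ and $\bK_n^{1/2}\hblambda_N$ respectively. Since $xs(x)\ge0$ and $s(0)=0$, all coefficients vanish and $\hf_N=\hf=0$. We therefore assume $\by\ne\bzero$, so that $R:=\|\bK_n^{1/2}\hblambda\|_2>0$.

\paragraph{Normalization.}
We have $s(R)>0$, since otherwise PEN would force $s\equiv0$, contradicting \eqref{eq:opt}. Replace $s$ by $s(R\,\cdot)/s(R)$, $\by$ by $\by/s(R)$, and $\hblambda,\hblambda_N$ by $\hblambda/R,\hblambda_N/R$. This preserves \eqref{eq:opt} and PEN, and it divides both sides of \eqref{eq:main} by $s(R)$. So we may assume that $R=1$ and $s(1)=1$. Then PEN with $x_2=1$ gives
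\begin{gather}
c_0\big(|x|^{q_1-2}\wedge|x|^{q_2-2}\big)\le s'(x)\le C_0\big(|x|^{Q_1-2}\vee|x|^{Q_2-2}\big),\label{eq:sprime}\\
c_0\big(|x|^{q_1-1}\wedge|x|^{q_2-1}\big)\le|s(x)|\le C_0(1+|x|)^{Q-1}.\label{eq:s}
\end{gather}
The vector $\btheta:=\bK_n^{1/2}\hblambda$ is now a deterministic unit vector. We write
\[
u:=\<\bpsi,\btheta\>,\qquad h_\bx:=\ophi(\bx;\bw),\qquad
\gamma:=\tau^Q\eps_N,\qquad t:=\frac{\gamma}{\sqrt{\kappa\beta}},\qquad B:=\frac{2}{\sqrt{c_0}}\ge2 .
\]
Thus $\hf(\bx)=\E[h_\bx s(u)]$, and \eqref{eq:small} gives $t\le\gamma/\beta\le c_*\le1$.

\paragraph{Three events.}
For a constant $C_1$, consider the following events.
\begin{enumerate}
\item \emph{(Two perturbed predictors)} $\cE_1$ is the event that $\|Z_+\|_{L^2(\pi)}\vee\|Z_-\|_{L^2(\pi)}\le C_1\gamma$, where
\[
Z_\pm(\bx):=(\E_N-\E)\big[h_\bx\,s(u\pm th_\bx)\big].
\]
\item \emph{(Gradient at one point)} $\cE_2$ is the event that $\|\bg\|_2\le C_1\gamma$, where $\bg:=(\E-\E_N)[\bpsi\,s(u)]$.
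\item \emph{(Empirical small ball)} $\cE_3$ is the event that, for each unit vector $\bb$, at least $c_0N/4$ indices $j$ satisfy
\[
\eta\le|u_j|\le B\qquad\text{and}\qquad|\<\bpsi_j,\bb\>|\ge\eta/2 .
\]
\end{enumerate}
On $\cE_3$ the vectors $\bpsi_j$ span $\R^n$, so $\hblambda_N$ exists. The core of the proof is the following deterministic lemma.

\begin{lemma}\label{lem:det}
On $\cE_2\cap\cE_3$, for every $\bx$,
\[
\E_N\big[h_\bx s(u-th_\bx)\big]-\frac{C\gamma^2}{\beta t}\;\le\;\hf_N(\bx)\;\le\;\E_N\big[h_\bx s(u+th_\bx)\big]+\frac{C\gamma^2}{\beta t}.
\]
\end{lemma}

\begin{proof}
Let $\bDelta=\bK_n^{1/2}(\hblambda_N-\hblambda)$, $r=\|\bDelta\|_2$ and $v_j=\<\bpsi_j,\bDelta\>$, so that $\hf_N(\bx)=\E_N[h_\bx s(u+v)]$. Define
\[
D:=\E_N\big[v\,(s(u+v)-s(u))\big].
\]
Every term of this average is nonnegative, because $s$ is nondecreasing.

\medskip\noindent{\bf Step 1. The bound $D\le C\gamma^2/\beta$.}
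We may assume $r>0$. By \eqref{eq:opt}, $\E_N[\bpsi s(u+v)]=\E[\bpsi s(u)]$. Therefore
\begin{equation}\label{eq:Dupper}
D=\<\bDelta,\bg\>\le C_1\gamma r .
\end{equation}
For a lower bound, let $j$ be one of the indices that $\cE_3$ provides for $\bb=\bDelta/r$. Then $|v_j|\ge\eta r/2$. Consider the initial piece, of length $\eta(r\wedge1)/2$, of the segment from $u_j$ to $u_j+v_j$. It lies in $\{\eta/2\le|x|\le2B\}$, where $s'\ge c\eta^{(q-2)_+}$ by \eqref{eq:sprime}. Keeping only these indices in $D$, we obtain
\[
D\ge\frac{c_0}{4}\cdot\frac{\eta r}{2}\cdot c\eta^{(q-2)_+}\,\frac{\eta(r\wedge1)}{2}=c_1\beta\,r\,(r\wedge1).
\]
Together with \eqref{eq:Dupper}, this gives $r\wedge1\le C\gamma/\beta\le Cc_*$, which is less than $1$ for small $c_*$. Hence $r\le C\gamma/\beta$, and \eqref{eq:Dupper} yields $D\le C\gamma^2/\beta$.

\medskip\noindent{\bf Step 2. Bracketing.}
Fix $u\in\R$. The function $\sigma=s(u+\cdot)-s(u)$ is nondecreasing and vanishes at $0$. We claim that for all real $z,v$,
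\[
z\sigma(v)\le z\sigma(z)+v\sigma(v).
\]
Both terms on the right are nonnegative. If $zv\le0$, the left side is at most $0$. If $zv>0$, it is at most the first term when $|v|\le|z|$, and at most the second when $|z|\le|v|$. This proves the claim, which is \eqref{eq:young}.

Apply \eqref{eq:young} to $u_j$, $v_j$ and $z=\pm t\,\ophi(\bx;\bw_j)$, average over $j$, and divide by $t$:
\[
\pm\hf_N(\bx)\le\pm\E_N\big[h_\bx s(u\pm th_\bx)\big]+D/t .
\]
Step 1 completes the proof.
\end{proof}

Two more lemmas are needed, both proved in Appendix \ref{app:lemmas}. The first estimates two expectations and does not involve the sample. The second is a union bound.

\begin{lemma}\label{lem:pop}
\begin{itemize}
\item[(a)] If $\|\bx\|_2\le r_0\sqrt d$, then $\big|\E[h_\bx s(u\pm th_\bx)]-\hf(\bx)\big|\le C\kappa t$.
\item[(b)] $\|\bK_n^{-1/2}\by\|_2\ge c\,\tau^{-2(2-q')_+}$.
\end{itemize}
\end{lemma}

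\begin{lemma}\label{lem:events}
For a suitable constant $C_1$, we have $\P(\cE_1\cap\cE_2\cap\cE_3)\ge1-3N^{-n}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:events}, we may work on $\cE_1\cap\cE_2\cap\cE_3$. Lemmas \ref{lem:det} and \ref{lem:pop}(a) give, for $\|\bx\|_2\le r_0\sqrt d$,
\[
|\hf_N(\bx)-\hf(\bx)|\le|Z_+(\bx)|+|Z_-(\bx)|+C\Big(\kappa t+\frac{\gamma^2}{\beta t}\Big).
\]
By the choice of $t$, both terms in parentheses equal $\gamma\sqrt{\kappa/\beta}$, which is at least $\gamma$. Taking $L^2(\pi)$ norms and using $\cE_1$, we get $\|\hf_N-\hf\|_{L^2(\pi)}\le C\gamma\sqrt{\kappa/\beta}$. Finally, $1\le C\tau^{2(2-q')_+}\|\bK_n^{-1/2}\by\|_2$ by Lemma \ref{lem:pop}(b), and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cmm}]
Take $c'=1$ and $C'\ge3$. Since $q'>1$, we have $\tau^{(2-q')_+}\le\tau\le\sqrt\kappa$. Also $\sqrt\beta\ge\eta^{q\vee3}$. So \eqref{eq:main} implies \eqref{eq:cmm} for every $\delta\ge0$, and it remains to check \eqref{eq:small}.

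Let $n\ge2$. The bounds $\tau,\eta^{-1}\le n^{C_0}$ give $1\le N_0\le n^C$. By \eqref{eq:width}, $N=\xi N_0$ with $\xi\ge C'$. Then $\log N\le L\log n$ with $L=C(1+\log\xi)$, and
\[
\frac{\tau^Q\eps_N}{\beta}\le A\eps_N\le\sqrt{\frac L\xi}\vee\frac{L^{Q/2}}{\xi}\le c_*
\]
once $C'$ is large. If $n=1$, then $\tau=\eta=1$, so \eqref{eq:small} holds for all $N\ge C'$ once $C'$ is large. For $N<C'$ the asserted probability $1-C'/N$ is negative, and there is nothing to prove.
\end{proof}

\appendix

\section{Verifying the population bounds and the three events}\label{app:lemmas}

\subsection{Two expectations: Proof of Lemma \ref{lem:pop}}

\noindent{\bf Part (a).}
Let $\nu=(2-Q')_+\in[0,1)$ and $\omega=(Q-2)_+$. By \eqref{eq:sprime}, $s'(x)\le C(|x|^{-\nu}+|x|^{\omega})$.

For real $u,z\ne0$, the mean of $|x|^{-\nu}$ over the segment from $u$ to $u+z$ is at most $C|u|^{-\nu}$. If $|z|\le|u|/2$, this bound holds pointwise on the segment. Otherwise the segment lies in $[-3|z|,3|z|]$, so the mean is at most $C|z|^{-\nu}\le 2C|u|^{-\nu}$. Consequently
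\[
|s(u+z)-s(u)|\le C|z|\,\big(|u|^{-\nu}+(|u|+|z|)^{\omega}\big).
\]
If $\nu=0$, this also holds at $u=0$, with $|u|^0=1$. If $\nu>0$, the random variable $u$ is almost surely nonzero by FEAT3'.

Take $z=\pm th_\bx$ and recall that $t\le1$. Apply H\"older's inequality with the exponent $\ell=2/(1+\nu)$, for which $\ell>1$ and $\nu\ell<1$. Using FEAT1, and FEAT3' if $\nu>0$, we get
\begin{align*}
\big|\E\big[h_\bx(s(u\pm th_\bx)-s(u))\big]\big|
&\le Ct\,\|h_\bx^2\|_{L^{\ell/(\ell-1)}}\,\big\||u|^{-\nu}+(|u|+|h_\bx|)^\omega\big\|_{L^\ell}\\
&\le Ct\,\tau^2(\eta^{-\nu}+\tau^\omega)\le 2C\kappa t .
\end{align*}

\noindent{\bf Part (b).}
Pairing \eqref{eq:opt} with $\btheta$ gives $\|\bK_n^{-1/2}\by\|_2\ge\E[us(u)]$. Let $T=2(\E u^4)^{1/2}$, so that $2\le T\le C\tau^2$. Since $\E u^2=1$,
\[
\E\big[u^2\,\mathbf 1\{1/2\le|u|\le T\}\big]\ge1-\frac14-\frac{\E u^4}{T^2}=\frac12 .
\]
By \eqref{eq:s}, $xs(x)\ge cT^{-(2-q')_+}x^2$ for $1/2\le|x|\le T$, and $xs(x)\ge0$ everywhere. Hence $\E[us(u)]\ge c\tau^{-2(2-q')_+}$. \qed

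\subsection{One union bound: Proof of Lemma \ref{lem:events}}

\noindent{\bf Step 1. Moments.}
Let $k=2\lceil n\log N\rceil$. Since $N\ge2$ and $\eps_N\le1$, we have $k\le5n\log N\le5N$. In particular, $k/N\le\sqrt{5k/N}$. Lemma \ref{lem:moment} below, with $\alpha=(Q/2)\vee1$, therefore shows that for any $H>0$,
\begin{equation}\label{eq:conc}
\|X\|_{L^m}\le Hm^{Q/2}\ \text{ for all }m\ge1
\quad\Longrightarrow\quad
\|(\E_N-\E)X\|_{L^k}\le CH\eps_N .
\end{equation}
For an indicator we may take $H=1$. If $Y$ and $Y'$ have $L^m$ norms at most $C\tau\sqrt m$ for all $m\ge1$, we may take $H=C\tau^Q$ for $X=Ys(Y')$. Indeed, $|X|\le C_0(1+|Y|+|Y'|)^Q$ by \eqref{eq:s}. By FEAT1 and $t\le1$, this applies to $h_\bx s(u\pm th_\bx)$ and to $\<\bpsi,\bb\>s(u)$. Thus
\[
\|Z_\pm(\bx)\|_{L^k}\le C\gamma,\qquad\|\<\bg,\bb\>\|_{L^k}\le C\gamma
\]
for each $\bx$ in the ball and each unit vector $\bb$. By Jensen's inequality and Fubini's theorem,
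\[
\E\,\|Z_\pm\|_{L^2(\pi)}^k\le\int\E|Z_\pm(\bx)|^k\,\pi(\de\bx)\le(C\gamma)^k .
\]

\noindent{\bf Step 2. A net of directions.}
Let $\zeta=\eta/(2B\sqrt n)\le1/2$. The unit sphere of $\R^n$ has a $\zeta$-net $\cN$ with at most $(3/\zeta)^n$ points \cite[Corollary 4.2.13]{Ver18}. Since $\eps_N\le c_*\eta$, we have $\sqrt n/\eta\le c_*\sqrt{N/\log N}\le c_*N$. So $|\cN|\le N^n$ when $c_*\le1/(6B)$.

For $\bb\in\cN$, let $I_\bb$ be the indicator of
\[
\big\{\eta\le|u|\le B,\quad|\<\bpsi,\bb\>|\ge\eta,\quad\|\bpsi\|_2\le B\sqrt n\big\}.
\]
As $\E u^2=1$ and $\E\|\bpsi\|_2^2=n$, FEAT3 and Markov's inequality give $\E I_\bb\ge c_0-2/B^2=c_0/2$.

\medskip\noindent{\bf Step 3. Conclusion.}
A random variable exceeds $e$ times its $L^k$ norm in absolute value with probability at most $e^{-k}\le N^{-2n}$. We apply this to $2+2|\cN|\le3N^n$ variables. With probability at least $1-3N^{-n}$, for both signs and all $\bb\in\cN$,
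\[
\|Z_\pm\|_{L^2(\pi)}\le C\gamma,\qquad|\<\bg,\bb\>|\le C\gamma,\qquad|(\E_N-\E)I_\bb|\le C\eps_N .
\]
The first bound is $\cE_1$. The second gives $\cE_2$, because $\|\bg\|_2\le\max_{\bb\in\cN}\<\bg,\bb\>+\zeta\|\bg\|_2$.

For small $c_*$, the third bound gives $\E_NI_\bb\ge c_0/4$ for all $\bb\in\cN$. Given a unit vector $\bb'$, choose $\bb\in\cN$ within distance $\zeta$. Each index counted by $I_\bb$ satisfies $\eta\le|u_j|\le B$ and $|\<\bpsi_j,\bb'\>|\ge\eta-\zeta B\sqrt n=\eta/2$. This gives $\cE_3$. \qed

\section{A moment inequality}

\begin{lemma}\label{lem:moment}
Let $\alpha\ge1$ and $H>0$. Let $X_1,\dots,X_N$ be independent copies of a real random variable $X$ with $\|X\|_{L^m}\le Hm^\alpha$ for all $m\ge1$. Then, for every even integer $k\ge2$,
\[
\|(\E_N-\E)X\|_{L^k}\le4e^{\alpha+1/2}H\,\Big(\sqrt{\frac kN}\vee\frac{k^\alpha}{N}\Big).
\]
\end{lemma}

\begin{proof}
Put $Y=(X-\E X)/(2H)$, $S=\sum_{j\le N}Y_j$ and $T=\sqrt{Nk}\vee k^\alpha$. Then $\E Y=0$ and $\|Y\|_{L^m}\le m^\alpha$. Using $m!\ge(m/e)^m$ and $m^2\le e^m$, we find for $2\le m\le k$ that
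\[
\frac{|\E Y^m|}{m!}\le e^m\,m^{2(\alpha-1)}\,m^{(\alpha-1)(m-2)}\le e^{\alpha m}\,k^{(\alpha-1)(m-2)} .
\]
By independence, $\E S^k/k!$ is the coefficient of $\xi^k$ in the polynomial $\big(\sum_{m=0}^k\xi^m\,\E Y^m/m!\big)^N$. Replace each $\E Y^m$ by its absolute value and evaluate at $\xi=k/(2e^\alpha T)$. For this value, $(e^\alpha\xi)^2\le k/(4N)$ and $e^\alpha\xi k^{\alpha-1}\le1/2$. Hence
\[
\frac{\xi^k\,\E S^k}{k!}\le\Big(1+\frac{k}{4N}\sum_{m\ge2}2^{-(m-2)}\Big)^N\le e^{k/2}.
\]
Since $k$ is even and $k!\le k^k$, it follows that $\|S\|_{L^k}\le e^{1/2}k/\xi=2e^{\alpha+1/2}T$. Multiplying by $2H/N$ gives the claim.
\end{proof}

\end{document}
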